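# Exact Regret Rates for Discounted Bandits beyond Orthogonal Arm-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a parameter drift $B_T$, the discounted optimistic algorithm of Faury et al. (2021) has regret $\tilde O(B_T^{1/3}T^{2/3})$ when the arms are orthogonal. For other arm-sets, the best bound known for algorithms of this kind is $\tilde O(B_T^{1/4}T^{3/4})$. We ask how the regret actually depends on the shape of the arm-set. For linear rewards on the Euclidean ball, the exact rate is neither of the two: it is $B_T^{2/7}T^{5/7}$. On the $\ell_p$ ball with $1<p<2$, we obtain the exponent $(2p+1)/(3p+1)$ and prove that it is tight in the plane. It tends to the worst value $3/4$ as the ball approaches the $\ell_1$ ball, whose vertices are orthogonal. For changing arm-sets and any link function, we show that the exponent $2/3$ holds if and only if the arms lie on finitely many lines.

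## 1. Introduction

**Discounting and parameter drift.** A standard way to follow a drifting reward model is to discount old observations and play optimistically (Russac et al., 2019). Faury et al. (2021) extended this approach to Generalized Linear Bandits (GLBs) with the algorithm BVD-GLM-UCB. Their guarantee is of order $T^{2/3}$ if every arm is a multiple of a vector from one orthonormal basis, and $T^{4/5}$ otherwise. Later discounted algorithms reach $T^{3/4}$ in the second case (Wang et al., 2023; Lee and Oh, 2026).

**The role of the arm-set.** These results treat all non-orthogonal arm-sets alike. They do not say which property of orthogonal arms matters, whether nearly orthogonal arms are nearly as good, or what happens on the unit ball.

**Scope and contributions.** We answer these questions for BVD-GLM-UCB itself. **(1)** On $\ell_p$ balls we obtain a continuum of new exponents, with matching lower bounds (Theorem 1). **(2)** For changing arm-sets we characterize the sets of directions on which the algorithm is rate-optimal (Theorem 2). **(3)** We identify the mechanism behind the rates on balls: a slow decay of all rewards keeps the algorithm near a bad arm for much longer than its memory.

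| Arm-set | Previous exponent of $T$ for discounting | This paper |
|---|---|---|
| Finitely many lines, polytopes | $3/4$ ($2/3$ if orthogonal) | $2/3$ |
| $\ell_p$ ball, $2\le p<\infty$ | $3/4$ | $5/7$ |
| $\ell_p$ ball, $1<p<2$ | $3/4$ | $(2p+1)/(3p+1)$ |
| Changing, within any infinite set of lines | $3/4$ | $3/4$, not improvable |

The entries for balls and polytopes refer to linear rewards. The lower bound on balls holds in every dimension for $p=2$, and in the plane for $p\ne2$.

## 2. Preliminaries

At round $t\le T$ the agent picks $x_t$ in a compact set $\mathcal X_t\subset\mathbb R^d$, with $d\ge2$. It receives $r_{t+1}=\mu(\langle x_t,\theta_\star^t\rangle)+\epsilon_{t+1}$, where the noise is conditionally centered and $\mu$ is increasing and continuously differentiable. The sequence $(\theta_\star^t)$ is fixed before the game. The regret is
$$R_T=\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}\mu(\langle x,\theta_\star^t\rangle)-\mu(\langle x_t,\theta_\star^t\rangle)\Big].$$

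**Assumption 1 (Boundedness).** Parameters lie in $\Theta=\{\|\theta\|\le S\}$, arms have norm at most $L\ge1$, and rewards lie in $[0,2\sigma]$. On $[-LS,LS]$ we have $0\le\mu\le2\sigma$ and $0<c_\mu\le\dot\mu\le k_\mu$.

**Assumption 2 (Variation budget).** $\sum_{t<T}\|\theta_\star^{t+1}-\theta_\star^t\|\le B_T$, where $dS\le B_T\le T$.

Let $R_\mu=k_\mu/c_\mu$. Rewards are *linear* if $\mu(z)=\sigma+z$. For a discount $\gamma\in(0,1)$, we call $H=1/(1-\gamma)$ the *memory*. We set $W=\lceil3H\log T\rceil$, so that $\gamma^W\le T^{-3}$. For $\lambda>0$, let
$$V_t=\lambda I+\sum_{s<t}\gamma^{t-1-s}x_sx_s^\top,\qquad \widetilde V_t=\lambda I+\sum_{s<t}\gamma^{2(t-1-s)}x_sx_s^\top,$$
$$g_t(\theta)=\lambda c_\mu\theta+\sum_{s<t}\gamma^{t-1-s}\mu(\langle x_s,\theta\rangle)x_s .$$
The discounted quasi-likelihood estimator $\hat\theta_t$ solves $g_t(\hat\theta_t)=\sum_{s<t}\gamma^{t-1-s}r_{s+1}x_s$.

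Constants $c,C>0$ may depend on $d,p,\lambda,L,S,\sigma,\mu$, and $T$ exceeds such a constant. We write $f\lesssim g$ or $f=\tilde O(g)$ for $|f|\le Cg\log^CT$, and $f\approx g$ when this holds both ways. Unmarked norms are Euclidean or operator norms.

## 3. Related work: limitations and challenges

### 3.1 Known rates

Cheung et al. (2022) proved the minimax lower bound $\Omega(B_T^{1/3}T^{2/3})$. This rate is attained on fixed arm-sets by adaptive restarts (Wei and Luo, 2021), and for linear rewards on changing arm-sets by a reduction to misspecified bandits (Hu et al., 2026). Our subject is the regret of discounting, which can be larger. To our knowledge, the best published bound for discounted optimism without orthogonality is $\tilde O(B_T^{1/4}T^{3/4})$, even on a fixed arm-set (Wang et al., 2023, 2026; Lee and Oh, 2026).

### 3.2 Beyond orthogonality: limitations

Touati and Vincent (2020) found an error in early proofs of the $T^{2/3}$ rate. Zhao et al. (2021) showed that the matrix inequality in question fails for nearly parallel arms. Lattimore et al. (2020) made LinUCB fail under a small misspecification by choosing its arm-sets. The lower bound of Theorem 2 builds on both ideas. Neither applies to a fixed ball, where the algorithm chooses its own design. For multi-armed bandits, Mendelson and Tadmor (2025) prove algorithm-specific lower bounds with deterministic rewards, a device we also use.

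### 3.3 Curved arm-sets: challenges

In stationary problems, curved arm-sets make the smallest eigenvalue of the design grow like $\sqrt t$ (Banerjee et al., 2023; Fan et al., 2025; Ben Yahmed et al., 2026). Lemma 2 is a discounted version for $\ell_p$ balls and general links. The main difficulty is to prove that the resulting rate is exact. This requires following the closed-loop dynamics of the algorithm over polynomially many memory spans.

## 4. Algorithm and regret bounds

### 4.1 Algorithm

We run BVD-GLM-UCB at confidence level $T^{-3}$. Let
$$\beta_t=\sqrt\lambda c_\mu S+\sigma\sqrt{6\log T+d\log\Big(1+\frac{L^2(1-\gamma^{2t})}{\lambda d(1-\gamma^2)}\Big)},\qquad b_t=2R_\mu\beta_t .$$
The algorithm computes the projection
$$(\tilde\theta_t,\eta_t)\in\operatorname*{argmin}_{\theta\in\Theta,\ \|\eta\|\le1}\big\|g_t(\theta)+\beta_t\widetilde V_t^{1/2}\eta-g_t(\hat\theta_t)\big\|_{V_t^{-2}}\tag{P}$$
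and plays an arm maximizing the index $\mu(\langle x,\tilde\theta_t\rangle)+b_t\|x\|_{V_t^{-1}}$. Ties are broken by any deterministic rule. When $\hat\theta_t\in\Theta$, we take the solution $\tilde\theta_t=\hat\theta_t$.

We also consider the projection of Filippi et al. (2010), used by Wang et al. (2023):
$$\tilde\theta_t\in\operatorname*{argmin}_{\theta\in\Theta}\|g_t(\theta)-g_t(\hat\theta_t)\|_{V_t^{-1}}.\tag{P0}$$

### 4.2 Regret on balls

Let $\mathfrak R_p(H)$ be the supremum of $\mathbb E[R_T]$ over environments satisfying Assumptions 1–2 in which every $\mathcal X_t$ is the unit $\ell_p$ ball.

**Theorem 1.** *Let $1<p<\infty$, $q=\min(p,2)$ and $1<H\le T/\log^2T$, and let rewards be linear.*

*(i) In every dimension,*
$$\mathfrak R_p(H)\lesssim\min\Big\{T,\ \frac T{\sqrt H}+B_TH^{1+\frac1{2q}}\Big\}.$$
*With (P0) in place of (P), this holds for every link.*

*(ii) If $p=2$ or $d=2$, the reverse inequality holds. In these cases the best memory is $H\approx(T/B_T)^{2q/(3q+1)}$, and*
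$$\inf_H\mathfrak R_p(H)\approx B_T^{\frac q{3q+1}}\,T^{\frac{2q+1}{3q+1}} .$$

For $p=2$, the term $B_TH^{5/4}$ is attained by one explicit parameter path, whatever the law of the noise. For $p\ne2$, our construction uses noiseless rewards.

### 4.3 Regret on changing arm-sets

Let $\mathcal U=-\mathcal U$ be a set of unit vectors spanning $\mathbb R^d$. Let $\mathfrak R_{\mathcal U}(H)$ be the worst-case expected regret when all arms are multiples of elements of $\mathcal U$. The *condition number* of a basis is the ratio of the extreme singular values of its matrix. Let $\chi$ be the supremum of the condition numbers of bases contained in $\mathcal U$. Orthogonality is the case $\chi=1$. Fix $r>0$ such that every unit vector $v$ has $\langle z,v\rangle\ge r$ for some $z\in\mathcal U$.

**Theorem 2.** *Let the link be arbitrary and $H>1$.*

*(i) With $\chi_\mu=\chi+(1-1/R_\mu)\chi^2$,*
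$$\mathfrak R_{\mathcal U}(H)\lesssim T/\sqrt H+B_TH\min\{\chi_\mu,\sqrt H\}.$$

*(ii) If $\mathcal U$ contains a basis of condition number $\kappa$, then, with constants that may also depend on $r$,*
$$\mathfrak R_{\mathcal U}(H)\gtrsim\min\big\{T/\kappa,\ (\kappa B_T)^{1/3}T^{2/3}\big\}.$$

**Corollary 1.** *For a constant budget, $\limsup_{T\to\infty}\log\big(\inf_H\mathfrak R_{\mathcal U}(H)\big)/\log T$ equals $2/3$ if $\mathcal U$ is finite, and $3/4$ otherwise.*

*Proof.* A finite $\mathcal U$ has $\chi<\infty$, and both bounds give $2/3$. An infinite $\mathcal U$ contains arbitrarily close vectors, hence bases with $\kappa\to\infty$. Apply (ii) at $T=\lceil B_T\kappa^4\rceil$, and (i) at $H=\sqrt{T/B_T}$. ∎

In particular, the exponent $4/5$ never occurs. For linear rewards and long horizons, the factor $\chi^{1/3}$ is the exact cost of non-orthogonality.

**Remark 1.** Part (i) only involves the arms that are played. For linear rewards the index is convex, and strictly so along segments not aligned with the origin. On a fixed polytope the algorithm therefore plays multiples of vertices, and its regret is $\tilde O(B_T^{1/3}T^{2/3})$. This covers $p\in\{1,\infty\}$. In the plane, the exponent is thus discontinuous at both ends of the $\ell_p$ scale.

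## 5. Proof sketch

**Learning versus tracking.** We have $g_t(\hat\theta_t)-g_t(\theta_\star^t)=N_t+D_t$, where
$$N_t=\sum_{s<t}\gamma^{t-1-s}\epsilon_{s+1}x_s-\lambda c_\mu\theta_\star^t,\qquad D_t=\sum_{s<t}\gamma^{t-1-s}\big[\mu(\langle x_s,\theta_\star^s\rangle)-\mu(\langle x_s,\theta_\star^t\rangle)\big]x_s .$$
By the mean value theorem, $g_t(\tilde\theta_t)-g_t(\theta_\star^t)=G_t(\tilde\theta_t-\theta_\star^t)$. Here $G_t=\lambda c_\mu I+\sum_{s<t}\gamma^{t-1-s}\alpha_{s,t}x_sx_s^\top$ for some $\alpha_{s,t}\in[c_\mu,k_\mu]$.

**Lemma 1 (Prediction error).** *On an event $\mathcal G$ of probability at least $1-1/T$, for all $t\le T$ and $\|x\|\le L$,*
$$|\mu(\langle x,\tilde\theta_t\rangle)-\mu(\langle x,\theta_\star^t\rangle)|\le b_t\|x\|_{V_t^{-1}}+C\Delta_t .$$
*Under (P), $\Delta_t=\min\{\|D_t\|_{\widetilde V_t^{-1}},\ \|G_t^{-1}V_t\|\,\|V_t^{-1}D_t\|\}$. Under (P0), $\Delta_t=\|D_t\|_{\widetilde V_t^{-1}}/\sqrt{\lambda_{\min}(V_t)}$.*

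**How geometry limits the tracking error.** In general, $\Delta_t$ can be $\sqrt H$ times larger than the recent drift. The next two lemmas reduce this factor to $H^{1/(2q)}$ on balls and to $\chi_\mu$ on lines.

**Lemma 2 (Exploration).** *On the $\ell_p$ ball, for $H\ge2$, $t>\lceil H\rceil$ and any rewards, $\lambda_{\min}(V_t)\ge\Lambda:=c(H/\log T)^{1-1/q}$.*

**Lemma 3 (Conditioning).** *If $z_1,\dots,z_n$ are multiples of elements of $\mathcal U$, $\lambda'>0$ and $|a_s|\le1$, then $\|(\lambda'I+\sum_sz_sz_s^\top)^{-1}\sum_sa_sz_sz_s^\top\|\le\chi$.*

**Trapping the algorithm.** Once settled near a most curved point of the ball, the algorithm learns by comparing arms at distance about $\xi=H^{-1/(2q)}$. Suppose the best arm now jumps far away, while rewards decay by a little more than $\xi$ every $H$ rounds. Each new mean reward then falls below its prediction, whichever way the algorithm has stepped. The update pushes it back towards its recent average. A similar confusion between a trend and the effect of one's own moves is known in perturb-and-observe control (Femia et al., 2005).

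One unit of budget thus buys $H/\xi$ rounds of constant regret. For $p<2$, the scale $\xi$ is available only near an axis, so the algorithm must also be kept there. We do this by raising the rewards just as it steps in the wrong direction.

**Lemma 4 (Trap).** *In the setting of Theorem 1(ii), let $H\ge\log^CT$. There is $P\approx H/\xi$ such that the environment can run consecutive episodes of $3W+P$ rounds, each with variation at most $2S$, with the following property. With probability at least $1/2$, the regret is at least $c$ at every round after the first $3W$ of each episode.*

## Conclusion and future work

The regret of discounted optimism is governed by the conditioning of the arms when the environment selects them, and by smoothness on a fixed ball. Three cases remain open on balls: lower bounds for non-linear links, for $p\neq2$ with $d>2$, and for $p\ne2$ with a prescribed noise law. We also do not know whether some fixed arm-set has an exponent strictly between $2/3$ and $5/7$.

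## Organization of the appendix

- Appendix A proves Lemma 1.
- Appendix B proves Lemmas 2–3 and both upper bounds.
- Appendix C proves Lemma 4 and Theorem 1(ii).
- Appendix D proves Theorem 2(ii).

Throughout, $M_t=V_t^{-1}$ and $w_t=\|x_t\|_{M_t}$.

## A. Concentration and prediction error

The noise is conditionally $\sigma$-sub-Gaussian. Let $u_s$ be predictable vectors and $U=\lambda I+\sum u_su_s^\top$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$,
$$\Big\|\sum\epsilon_{s+1}u_s\Big\|_{U^{-1}}^2\le\sigma^2\big(2\log(1/\delta)+\log(\det U/\lambda^d)\big).$$
Apply this separately for each $t$, with $u_s=\gamma^{t-1-s}x_s$ and $\delta=T^{-2}$. The radius $\beta_t$ contains $6\log T$ where this bound has $4\log T$. Hence, for a constant $c_0>0$, the event
$$\mathcal G=\Big\{\forall t\le T:\ \Big\|\sum_{s<t}\gamma^{t-1-s}\epsilon_{s+1}x_s\Big\|_{\widetilde V_t^{-1}}+\sqrt\lambda c_\mu S\le\beta_t-c_0\Big\}$$
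has probability at least $1-1/T$. It always holds without noise. On $\mathcal G$ we have $\|N_t\|_{\widetilde V_t^{-1}}\le\beta_t-c_0$.

**Proof of Lemma 1.** The prediction error is at most $k_\mu|x^\top G_t^{-1}(g_t(\tilde\theta_t)-g_t(\theta_\star^t))|$. Since $G_t\succeq c_\mu V_t\succeq c_\mu\widetilde V_t$, every vector $u$ satisfies
$$k_\mu|x^\top G_t^{-1}u|\le R_\mu\|x\|_{M_t}\|u\|_{M_t}\le R_\mu\|x\|_{M_t}\|u\|_{\widetilde V_t^{-1}}.\tag1$$

Under (P), let $V_tv$ be the vector inside the norm at the optimum. Then
$$g_t(\tilde\theta_t)-g_t(\theta_\star^t)=(N_t-\beta_t\widetilde V_t^{1/2}\eta_t)+(D_t+V_tv).$$
The feasible point $\theta=\theta_\star^t$, $\beta_t\widetilde V_t^{1/2}\eta=N_t$ shows that $\|v\|\le\|M_tD_t\|$. Apply (1) to the first bracket and the operator norm of $G_t^{-1}V_t$ to the second. This gives the second term of the minimum.

If $\|D_t\|_{\widetilde V_t^{-1}}\le c_0$, then $\beta_t\widetilde V_t^{1/2}\eta=N_t+D_t$ is also feasible. So $v=0$, and (1) bounds the whole error by $b_t\|x\|_{M_t}$. Otherwise the error is at most $2k_\mu LS\le C\|D_t\|_{\widetilde V_t^{-1}}$. This gives the first term.

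Under (P0), $\|g_t(\tilde\theta_t)-g_t(\theta_\star^t)\|_{M_t}\le2\|N_t+D_t\|_{M_t}$, and (1) concludes. ∎

## B. Upper bounds

**Proof of Lemma 2.** We use the uniform smoothness of $\ell_p$ (see Ball et al., 1994): if $\frac12\le\|x\|_p\le1$ and $\|y\|_p\le2$, then
$$\|x+y\|_p+\|x-y\|_p\le2\|x\|_p+C\|y\|_p^q .$$
Fix a round, drop its index, and let $\|v\|_p=1$.

If the played arm has $\|x\|_p\le\frac12$, choose the sign of $v$ so that $\langle v,\tilde\theta\rangle\ge0$. Comparing the indices of $x$ and $x+v/2$ gives $\|v\|_M\le4w$.

Otherwise, let $\varphi$ be a functional of dual norm one with $\varphi(x)=\|x\|_p$. Put $y=\pm(v-\varphi(v)x/\|x\|_p)$, with the sign making $\langle y,\tilde\theta\rangle\ge0$. Since $\varphi(y)=0$, we have $\|x-hy\|_p\ge\|x\|_p$. Smoothness then gives $\|x+hy\|_p\le1+Ch^q$ for $h\in(0,1]$.

So $x'=(x+hy)/(1+Ch^q)$ is an arm, and its predicted reward is at least that of $x$ minus $C'h^q$. Optimality of $x$ yields $\|x'\|_M\le w+C'h^q/b$, hence $h\|y\|_M\le C(w+h^q)$. Taking $h=\min(1,w^{1/q})$, we get $\|v\|_M\le Cw^{1-1/q}$ in both cases. Therefore, at every round $s$,
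$$\lambda_{\min}(V_s)\ge c\,w_s^{-(2-2/q)}.\tag2$$

Next, $\det V_{s+1}\ge\gamma^d(1+w_s^2)\det V_s$ and $w_s^2\le L^2/\lambda$. For $H\ge2$, any arm-sets and any interval $J$, telescoping gives
$$\sum_{s\in J}w_s^2\le C(|J|/H+\log T).\tag3$$
So some round $s$ among the $\lceil H\rceil$ preceding $t$ has $w_s^2\le C\log T/H$. Since $V_t\succeq\gamma^{t-s}V_s\succeq V_s/8$, inequality (2) concludes. ∎

**Proof of Lemma 3.** We write a ridge estimate as an average of interpolants. This idea appears in Ben-Tal and Teboulle (1990) for weighted least squares (see also Stewart, 1989), and in Dereziński et al. (2020) for ridge regression.

Let $Z$ have rows $z_s^\top$ and let $K=ZZ^\top$. Every square matrix satisfies $\det(\lambda'I+K)=\sum_J\lambda'^{\,n-|J|}\det K_J$, where $K_J$ ranges over its principal submatrices. Apply this to $K+\varepsilon y(Zu)^\top$ and differentiate at $\varepsilon=0$. As $u$ is arbitrary,
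$$\det(\lambda'I+K)\,Z^\top(\lambda'I+K)^{-1}y=\sum_J\lambda'^{\,n-|J|}Z_J^\top\operatorname{adj}(K_J)\,y_J .$$
If $K_J$ is singular, then $K_J\operatorname{adj}(K_J)=0$, so $Z_J^\top\operatorname{adj}(K_J)=0$. Hence $(\lambda'I+Z^\top Z)^{-1}Z^\top y$ is a convex combination of $0$ and of the vectors $Z_J^+y_J$, over linearly independent families $J$.

Take $y=\operatorname{diag}(a)Zv$, and let $U_J$ be $Z_J$ with normalized rows. Then $Z_J^+y_J=U_J^+\operatorname{diag}(a_J)U_Jv$. Its norm is at most $\chi\|v\|$, because completing $U_J$ to a basis cannot decrease its condition number. ∎

**Proof of Theorems 1(i) and 2(i).** We may assume $2\le H\le T$, since the bounds are trivial otherwise. By Lemma 1, the regret at round $t$ is at most $2b_tw_t+C\Delta_t$ on $\mathcal G$. By (3), $\sum_tb_tw_t\lesssim T/\sqrt H$.

Let $\Gamma_t=\sum_{t-W\le j<t}\|\theta_\star^{j+1}-\theta_\star^j\|$, so that $\sum_t\Gamma_t\le WB_T$. For some $\alpha'_{s,t}\in[c_\mu,k_\mu]$,
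$$D_t=\sum_{t-W\le s<t}\gamma^{t-1-s}\alpha'_{s,t}x_sx_s^\top(\theta_\star^s-\theta_\star^t)+O(T^{-2}).$$
Any vectors $u_s$ and scalars $a_s$ satisfy $\|\sum a_su_s\|^2_{(\lambda I+\sum u_su_s^\top)^{-1}}\le\sum a_s^2$. Hence
$$\|D_t\|_{\widetilde V_t^{-1}}\le C\sqrt W\,\Gamma_t+CT^{-2}.\tag4$$
This gives $\sum_t\Delta_t\lesssim B_TH^{3/2}$ for all arm-sets.

*Balls.* For linear rewards $G_t=V_t$, so $\Delta_t\le\|D_t\|_{\widetilde V_t^{-1}}/\sqrt{\lambda_{\min}(V_t)}$. Under (P0) this holds for every link. The first $\lceil H\rceil$ rounds cost $O(H)$. By Lemma 2 and (4), the remaining $\Delta_t$ sum to $\tilde O(B_TH^{3/2}/\sqrt\Lambda)=\tilde O(B_TH^{1+1/(2q)})$.

*Lines.* Up to $O(T^{-2})$,
$$M_tD_t=\sum_{t-W\le j<t}M_t\Big(\sum_{t-W\le s\le j}\gamma^{t-1-s}\alpha'_{s,t}x_sx_s^\top\Big)(\theta_\star^j-\theta_\star^{j+1}),$$
which has norm at most $k_\mu\chi\Gamma_t$ by Lemma 3. Moreover,
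$$c_\mu G_t^{-1}V_t=I-G_t^{-1}\sum_{s<t}(1-c_\mu/\alpha_{s,t})\,\gamma^{t-1-s}\alpha_{s,t}x_sx_s^\top$$
has norm at most $1+(1-1/R_\mu)\chi$, by the same lemma. So $\sum_t\Delta_t\lesssim\chi_\mu B_TH$. ∎

## C. Lower bounds on balls

Rewards are linear in this appendix. Played arms lie on the boundary of the ball, since the index minus $\sigma$ is positively homogeneous and has a positive maximum.

If $d=2$ and $p>2$, we rotate the coordinates by $45^\circ$. Let the *pole* $x^\circ$ be the boundary point on the positive $e_1$ axis. In all our cases $\|x^\circ\|e_2$ is an arm, and every arm satisfies $\langle x^\circ-x,e_1\rangle\ge c\|x-x^\circ\|^2$.

### C.1 The learning term and proof of Theorem 1(ii)

Take noiseless rewards and $\theta_\star^t=\varepsilon e_1$. Then $\hat\theta_t=\varepsilon(I-\lambda M_t)e_1$ has norm at most $\varepsilon$. If $\bar w_t$ is the largest value of $\|x\|_{M_t}$ on the ball, optimality of $x_t$ gives $\bar w_t-w_t\le C\varepsilon$.

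Let $\delta_s=\|x_s-x^\circ\|^2$. For $t\ge2$, let $\Omega=\sum_{s<t}\gamma^{t-1-s}\in[1,H]$ and $\bar x=\Omega^{-1}\sum_{s<t}\gamma^{t-1-s}x_s$. Suppose that, for a small constant $\iota$,
$$\delta_t+\Omega^{-1}\sum_{s<t}\gamma^{t-1-s}\delta_s\le\iota.\tag5$$
Then $e_2^\top V_te_2\le\lambda+\iota\Omega$, so $\bar w_t\ge\|x^\circ\|/\sqrt{\lambda+\iota\Omega}$. Also $V_t\succeq\lambda I+\Omega\bar x\bar x^\top$ and $\|x_t-\bar x\|_{M_t}\le C\sqrt\iota\,\bar w_t$. Thus
$$\bar w_t-w_t\ge\frac{(1-C\sqrt\iota)\|x^\circ\|}{\sqrt{\lambda+\iota\Omega}}-\frac{\|\bar x\|}{\sqrt{\lambda+\Omega\|\bar x\|^2}}\ge\frac c{\sqrt\Omega}.$$
The last step holds because, for small $\iota$, the ratio of the two terms exceeds $1+c$ uniformly in $\Omega\ge1$.

With $\varepsilon=c'/\sqrt H$ and $c'$ small, (5) therefore fails at every $t\ge2$. Summing over $t$ and using $\gamma^{t-1-s}/\Omega\le1/(t-s)$ gives $\sum_s\delta_s\gtrsim T$. Hence $\mathfrak R_p(H)\gtrsim T/\sqrt H$.

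This proves Theorem 1(ii) when $H\le\log^CT$. Otherwise, run $\lfloor B_T/(2S)\rfloor$ episodes of Lemma 4, stopping at time $T$ if necessary. Since $3W\le\min(T/2,P)$, the expected regret is at least $c\min(T,B_TP)$, as required. ∎

### C.2 Preparing a trap

From now on $H\ge\log^CT$, with $C$ large enough that the positive powers of $\xi=H^{-1/(2q)}$ met below dominate all logarithmic factors. Note that $\Lambda\approx H\xi^2$ and
$$\zeta:=b_T/\sqrt\Lambda\approx\xi^{q-1}.$$

We use two facts. First, suppose $\hat\theta_t\in\Theta$ and $t>W$. Then $x_t$ is the best arm for the optimistic parameter $\theta_t^+=\hat\theta_t+b_tM_tx_t/w_t$, and Lemma 2 gives
$$\|\theta_t^+-\hat\theta_t\|\le\zeta.\tag6$$
Second, let $\rho_t=\langle x_t,\theta_\star^t-\hat\theta_t\rangle$. The identity $V_{t+1}=\gamma V_t+x_tx_t^\top+(\lambda/H)I$ gives
$$\hat\theta_{t+1}-\hat\theta_t=M_{t+1}\big[(\rho_t+\epsilon_{t+1})x_t-(\lambda/H)\hat\theta_t\big].\tag7$$

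Each episode starts with $3W$ rounds at $\theta^\circ=(S/4)e_1$. Let $t_0$ be the next round. Observations older than $W$ rounds have total weight at most $T^{-2}$. So on $\mathcal G$,
$$\|\hat\theta_t-\theta^\circ\|_{V_t}\le\beta_t\quad\text{and}\quad\|\hat\theta_t-\theta^\circ\|\le\zeta\qquad(t_0-2W\le t\le t_0).\tag8$$
Below, the contribution of such old observations is absorbed in the error terms.

### C.3 Proof of Lemma 4 for $p=2$

Here $\xi^4=1/H$ and $\zeta\approx\xi$. The path is
$$\theta_\star^{t_0+k}=\big(S/4-E(1+k/H)\big)e_1+(S/2)e_2,\qquad0\le k<P .$$
Let $\bar x_t=H^{-1}\sum_{s<t}\gamma^{t-1-s}x_s$ and $y_t=x_t-\bar x_t$, so that $\bar x_{t+1}=\bar x_t+y_t/H$. Define the potential
$$\Phi_t=\min_{\alpha\in\mathbb R}\|\hat\theta_t-\alpha\bar x_t\|_{V_t}^2 .$$
Let $\alpha_t$ be the minimizer and $z_t=\hat\theta_t-\alpha_t\bar x_t$. We choose, in this order,
$$K=2\beta_T^2+CW^3\zeta^4/H^2+1,\quad A=C\big(\sqrt{(K+2)/\Lambda}+\zeta\big),\quad E=CA,\quad P=\lfloor cH/E\rfloor,$$
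with each $C$ large and $c$ small. Then $K\approx1$, $A\approx E\approx\xi$ and $P\approx H/\xi$, and the episode has variation at most $2S$. In this subsection, constants in $O(\cdot)$ do not depend on these choices.

By (6) and (8), $x_s$ and $\bar x_s$ are within $O(\zeta)$ of $e_1$ for $t_0-W\le s\le t_0$. As the arms are unit vectors, $\langle x_s,e_1-\bar x_{t_0}\rangle=O(\zeta^2)$ for these $s$. Taking $\alpha=S/4$ gives $\Phi_{t_0}\le K$.

We prove by induction that $\|y_t\|\le A$ and $\Phi_t\le K+2$ throughout the trap. Let $t=t_0+k$. Assume the first bound before $t$ and the second up to $t$.

**Step 1: geometry.** For $t-W\le s<t$ we have $\|x_s-\bar x_t\|\le A(1+(t-s)/H)\lesssim\xi$. Since $\bar x_t$ is an average of these unit vectors, both $\|\bar x_t\|^2$ and $\langle x_s,\bar x_t\rangle$ equal $1+\tilde O(\xi^2)$. Hence $V_t\bar x_t=H\bar x_t+\tilde O(H\xi^2)$.

We also have $\|z_t\|\le\sqrt{(K+2)/\Lambda}\lesssim\xi$ and $z_t^\top V_t\bar x_t=0$. So $\langle\bar x_t,z_t\rangle=\tilde O(\xi^3)$. Finally, $\|\bar x_t-e_1\|\le A(1+k/H)\le1/20$.

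**Step 2: the residual is negative.** By Azuma's inequality, with probability at least $1-1/T$ all the averages $H^{-1}\sum_{s<t}\gamma^{t-1-s}\epsilon_{s+1}$ are $\tilde O(\xi^2)$. Let $\vartheta_t=H^{-1}\sum_{s<t}\gamma^{t-1-s}\theta_\star^s$. Then
$$\alpha_t=\frac{\bar x_t^\top V_t\hat\theta_t}{\bar x_t^\top V_t\bar x_t}=\frac1H\sum_{s<t}\gamma^{t-1-s}\langle x_s,\theta_\star^s\rangle+\tilde O(\xi^2)=\langle\bar x_t,\vartheta_t\rangle+O(A).$$
In particular $\alpha_t\in[S/8,S/2]$ and $\hat\theta_t\in\Theta$. Since $x_t=\theta_t^+/\|\theta_t^+\|$, Step 1 and (6) give
$$y_t=z_t/\alpha_t+O(\zeta).\tag9$$
This proves $\|y_t\|\le A$. It also gives $\langle x_t,\hat\theta_t\rangle=\alpha_t+\tilde O(\xi^2)$.

The path was chosen so that $\theta_\star^t-\vartheta_t=-Ee_1+\gamma^k(S/2)e_2+O(T^{-3})$. Moreover, $\gamma^k|\langle\bar x_t,e_2\rangle|\le\gamma^kA(1+k/H)\le A$. Therefore
$$\rho_t=-E\langle\bar x_t,e_1\rangle+O(A)\in[-2E,-E/2].$$

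**Step 3: the potential decreases when $y_t$ is large.** By (7), $\hat\theta_{t+1}-\alpha_t\bar x_{t+1}=z_t+v$, where
$$v=M_{t+1}\big[(\rho_t+\epsilon_{t+1})x_t-(\lambda/H)\hat\theta_t\big]-\alpha_ty_t/H .$$
We need three estimates.

- We have $\langle x_t,z_t\rangle=\langle y_t,z_t\rangle+\tilde O(\xi^3)=\tilde O(\xi^2)$. So $\|z_t\|_{V_{t+1}}^2\le\Phi_t+\tilde O(\xi^4)$.
- For $t-W\le s\le t$ we have $\langle x_s,y_t\rangle=\tilde O(\xi^2)$. So $\|y_t\|_{V_{t+1}}\lesssim1$.
- Since $\|\bar x_{t+1}\|_{M_{t+1}}\le H^{-1/2}$, we have $\|x_t\|_{M_{t+1}}\le H^{-1/2}+A/\sqrt\Lambda\lesssim\xi^2$.

Expanding $\|z_t+v\|^2_{V_{t+1}}$ gives
$$\Phi_{t+1}\le\Phi_t+2\rho_t\langle y_t,z_t\rangle+2\epsilon_{t+1}\langle x_t,z_t\rangle+\tilde O(\xi^4).$$
By (9), $\langle y_t,z_t\rangle\ge\frac{\alpha_t}2(\|y_t\|^2-O(\zeta^2))$.

The noise terms are martingale increments. Truncate their predictable coefficients at the bound $\tilde O(\xi^2)$ obtained above, and apply Azuma's inequality to every interval. With probability at least $1-1/T$, the sum over any interval $J$ is
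$$\tilde O(\xi^2\sqrt{|J|})\le E\zeta^2|J|+\tilde O(\xi).$$
Hence there are constants $c_1,C_1$, depending only on $S$, such that
$$\Phi_{u'+1}\le\Phi_u+1-c_1E\sum_{s=u}^{u'}\big(\|y_s\|^2-C_1\zeta^2\big)\qquad(t_0\le u\le u'\le t).\tag{10}$$

**Step 4: closing the induction.** Let $t_0\le u\le t$. The quantity $(K+3)/E\approx\xi^{-1}$ is negligible against $W\zeta^2\approx\xi^{-2}$. So (10), together with $\|y_s\|=O(\zeta)$ before $t_0$, gives $\sum_{s=u-W}^{u-1}\|y_s\|^2=O(W\zeta^2)$. Since $x_s-\bar x_u=y_s-H^{-1}\sum_{s\le j<u}y_j$, we get
$$\sum_{s=u-W}^{u-1}\|x_s-\bar x_u\|^2=O(W^3\zeta^2/H^2).$$
Suppose that $\|y_u\|^2\le C_1\zeta^2$. Then $\|z_u\|=O(\zeta)$ by (9). Writing $\langle x_s,z_u\rangle=\langle x_s-\bar x_u,z_u\rangle+\tilde O(\xi^3)$, we obtain $\Phi_u\le K$.

Let $u$ be the last such round in $[t_0,t]$, or $t_0$ if there is none. Then (10) gives $\Phi_{t+1}\le K+1+c_1C_1E\zeta^2\le K+2$. The induction is complete.

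Thus, with probability at least $1-3/T$, we have $\|x_t-e_1\|\le1/10$ in every trap. Then $\langle x_t,\theta_\star^t\rangle\le S/4+S/20$ while $\|\theta_\star^t\|\ge S/2$. Each round costs at least $S/5$. ∎

### C.4 Proof of Lemma 4 for $d=2$

Rewards are noiseless. The algorithm is deterministic, so a path defined recursively from its state can be computed before the game.

**Coordinates.** Write boundary arms near the pole as $x(a)=(1,a)/f(a)$, where
$$f(a)=(1+|a|^p)^{1/p}\ \ (p\le2),\qquad f(a)=2^{-1/2}(|1+a|^p+|1-a|^p)^{1/p}\ \ (p>2).$$
The arm $x(a)$ is optimal for $\theta$ when $\theta^{(1)}>0$ and $\theta^{(2)}/\theta^{(1)}=\psi(a):=f'(a)/(f(a)-af'(a))$. Near $0$, the function $\psi$ is odd, increasing and of order $|a|^{q-1}$, and $f(a)-f(0)$ is of order $|a|^q$. Set $\nu=f(0)^{-2}$, $\phi=S/2$, and
$$x_t=x(a_t),\qquad\tau_t=\hat\theta_t^{(2)},\qquad V_t=\begin{pmatrix}n_t&n_tm_t\\n_tm_t&n_tm_t^2+\omega_t\end{pmatrix},\qquad y_t=a_t-m_t .$$
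Thus $m_t$ is the recent average position of the algorithm, and $\tau_t$ is its estimated slope.

**Thresholds.** By (6) and the behavior of $\psi$, we can choose $A_1,\zeta_1,A_2,\zeta_2,A_3$ in this order, with $A_1\le A_2\le A_3$ all $\approx\xi$ and $\zeta\le\zeta_1\le\zeta_2$ all $\approx\xi^{q-1}$, as follows. Whenever $\hat\theta_t^{(1)}\in[S/8,S/2]$, $|\tau_t|\le c$ and, for the claims on $y_t$, $|m_t|\le2A_1$:

- **(T1)** $|\tau_t|\le\zeta$ implies $|a_t|\le A_1/2$.
- **(T2)** $\pm\tau_t\ge\zeta_1$ implies $\pm y_t\ge A_1$.
- **(T3)** $\tau_t\ge-2\zeta_1$ implies $y_t\ge-A_2$.
- **(T4)** $\pm\tau_t\ge\zeta_2$ implies $\pm y_t\ge3A_2$.
- **(T5)** $|\tau_t|\le2\zeta_2$ implies $|a_t|,|y_t|\le A_3$.

Let
$$A_0=\min\{A_1,\ \Lambda/(8\nu A_3W)\},\qquad E=16\phi WA_3^2/(A_0H).$$
Both are $\approx\xi$, and $E\ge4\phi A_3$.

**The path.** For $t_0\le t<t_0+P$, set $\theta_\star^t=(\hat\theta_t^{(1)}+\ell_t-\phi m_t,\ \phi)$. The level $\ell_t$ is determined by two kinds of phases, starting with a low one.

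- In a *low phase*, $\ell_t=-E$. After $W$ rounds, the phase stops just before the first round $t_1$ with $y_{t_1}\le-A_0$. If $m_{t_1}<0$, another low phase starts at $t_1$. Otherwise a high phase starts.
- In a *high phase* started at $t_1$, $\ell_t=2\phi A_2$. As soon as $m_t\le m_{t_1}-A_0/4$, a low phase starts.

Call round $t$ *regular* if $\hat\theta_t^{(1)}\in[S/8,S/2]$, $|m_t|\le2A_1$ and $|\tau_t|\le2\zeta_2$. By (8) and (T1), round $t_0$ is regular and $|m_{t_0}|\le A_1$. The estimates below hold as long as all rounds since $t_0$ are regular, and they show that the next round is regular too.

**Step 1: recursions.** By (T5) and Lemma 2, $n_t=\nu H(1+\tilde O(\xi^q))$ and $\Lambda\le\omega_t\lesssim H\xi^2$. With $\nu_t=f(a_t)^{-2}$, the update of $V_t$ and (7) read
$$\begin{aligned}
n_{t+1}(m_{t+1}-m_t)&=\nu_ty_t-\lambda m_t/H,\\
\omega_{t+1}+n_{t+1}(m_{t+1}-m_t)^2&=\gamma\omega_t+\nu_ty_t^2+\lambda(1+m_t^2)/H,\\
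\omega_{t+1}(\tau_{t+1}-\tau_t)&=\nu_t(a_t-m_{t+1})(\ell_t+\phi y_t-\tau_ta_t)-\lambda(\tau_t-m_{t+1}\hat\theta_t^{(1)})/H .
\end{aligned}$$
Since $1/H=\xi^{2q}\le\xi^{q+1}$, these give
$$H(m_{t+1}-m_t)=y_t+\tilde O(\xi^{q+1}),\tag{11}$$
$$\omega_{t+1}=\gamma\omega_t+\nu y_t^2+\tilde O(\xi^{q+1}),\tag{12}$$
$$\omega_{t+1}(\tau_{t+1}-\tau_t)=\nu y_t(\ell_t+\phi y_t)+\tilde O(\xi^{q+1}).\tag{13}$$
The errors are negligible against $\xi^2$ because $q>1$. The first row of $M_t$ is $(1/n_t+m_t^2/\omega_t,\ -m_t/\omega_t)$. So (7) and (13) also give
$$|\hat\theta_{t+1}^{(1)}-\hat\theta_t^{(1)}|\lesssim\xi/H,\qquad|\tau_{t+1}-\tau_t|\lesssim1/H.\tag{14}$$

**Step 2: low phases.** Here $\ell_t+\phi y_t\le-3\phi A_3$. If $|\tau_t|\ge\zeta_2$, then (T4) and (13) show that $\tau_t$ moves towards $0$. Together with (14), this keeps $|\tau_t|\le2\zeta_2$.

Let $J$ be an interval of at most $2W$ rounds in the phase. By (12), $|\omega_{t+1}-\omega_t|\lesssim\xi^2$. Summation by parts then bounds the sum of the left side of (13) by $\tilde O(H\xi^{q+1})$. Hence
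$$E\sum_Jy_t=\phi\sum_Jy_t^2+\tilde O(H\xi^{q+1}).\tag{15}$$

Suppose $|J|\ge W$. Then (12) and $\omega_t\ge\Lambda$ give $\sum_Jy_t^2\ge\Lambda/(2\nu)$. So (15) yields $\sum_Jy_t\le\sum_Jy_t^2/(2A_3)$, whereas $\sum_J|y_t|\ge\sum_Jy_t^2/A_3$. The negative parts of the $y_t$ therefore sum to at least $\Lambda/(8\nu A_3)$. In particular, any $W$ consecutive low rounds contain one with $y_t\le-A_0$, and a low phase lasts at most $2W$ rounds.

By (11) and (15), the change of $m_t$ over $J$ is $\frac\phi{EH}\sum_Jy_t^2+\tilde O(\xi^q)$. The main term is at most $A_0/8$, and it is $\gtrsim\xi$ when $|J|\ge W$. So $m_t$ moves by at most $A_0/4$ during the phase, and its net change is non-negative.

**Step 3: high phases.** By (13), there is $\upsilon\approx1/H$ such that $\tau_{t+1}\le\tau_t-\upsilon$ whenever $-A_2\le y_t\le-A_0/4$. We claim that every round $t=t_1+k$ of the phase satisfies
$$\tau_t\le\max\{\tau_{t_1}-\upsilon k,\ -\zeta_1\}\qquad\text{and}\qquad y_t\le-A_0/4.\tag{16}$$
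Both bounds hold at $k=0$.

Suppose they hold at round $t$. If $\tau_t\ge-2\zeta_1$, then (T3) gives $\tau_{t+1}\le\tau_t-\upsilon$. Otherwise (14) gives $\tau_{t+1}\le-\zeta_1$. So the first bound holds at $t+1$.

It remains to deduce the second bound from the first, for $k\ge1$. If $\tau_t\le-\zeta_1$, use (T2). Otherwise $\tau_{t_1}-\tau_t\ge\upsilon k$, and we compare the choices made at $t_1$ and $t$.

For $|a|\le A_3$ and $t_1\le s\le t$, we have
$$\|x(a)\|_{M_s}^2=f(a)^{-2}\big(1/n_s+(a-m_s)^2/\omega_s\big)\lesssim1/H .$$
Also $\gamma V_s\preceq V_{s+1}\preceq(1+w_s^2)V_s$ and $b_{s+1}-b_s=O(T^{-6})$. So the bonus of $x(a)$ changes by $\tilde O(H^{-3/2})=\tilde O(\xi^q/H)$ per round.

Now $x_t$ has index at least that of $x_{t_1}$ at time $t$, and conversely at time $t_1$. Add these two inequalities, and use (14) and $|x_t^{(1)}-x_{t_1}^{(1)}|\lesssim\xi^q$. We obtain
$$(\tau_{t_1}-\tau_t)\big(x_t^{(2)}-x_{t_1}^{(2)}\big)\le\tilde O(k\xi^q/H).$$
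Hence $a_t\le a_{t_1}+\tilde O(\xi^q)\le a_{t_1}+A_0/2$. Since $y_{t_1}\le-A_0$ and $m_t>m_{t_1}-A_0/4$, we get $y_t\le-A_0/4$. This proves (16).

By (16), $\tau_t$ stays below $2\zeta_2$. If $\tau_t\le-\zeta_2$, then (T4) gives $y_t(\ell_t+\phi y_t)\ge3\phi A_2^2$, so $\tau_t$ increases. Hence $\tau_t$ stays above $-2\zeta_2$. By (11) and (16), $m_t$ decreases during the phase, by a total between $A_0/4$ and $A_0/2$ if the phase is completed.

**Step 4: conclusion.** Steps 2 and 3 show that $|m_t|\le A_1$ at the start of every low phase, and that $|m_t|\le2A_1$ throughout.

By (11) and (14), $m_t$ and $\hat\theta_t^{(1)}$ change by $\tilde O(\xi/H)$ per round. The level $\ell_t$ changes by $\tilde O(\xi)$ at most twice in any $W$ rounds. So there is $P\approx H/\xi$ for which $\hat\theta_t^{(1)}$ and $\theta_\star^t$ have total variation at most $S/16$ during the trap. Then every round is regular, $\theta_\star^t\in\Theta$, and the episode has variation at most $2S$.

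Throughout the trap, $x_t$ is within $\tilde O(\xi)$ of the pole. Meanwhile $\theta_\star^t$ lies in the compact set $\{\theta\in\Theta:\theta^{(2)}=S/2\}$. The pole is optimal for no parameter in this set, since $e_1$ is its only outer unit normal. By compactness, each round costs at least a constant. ∎

## D. Lower bound for changing arm-sets

We prove Theorem 2(ii). Let $h=\lfloor\min\{H,T/(d+1)\}\rfloor$.

**Learning.** Offer $\{0,z\}$ at every round, for some $z\in\mathcal U$, with noiseless rewards and $\theta_\star^t=-\varepsilon z$. The mean value theorem gives $\hat\theta_t=(I-\lambda c_\mu G^{-1})\theta_\star^t$ for a symmetric matrix $G\succeq\lambda c_\mu I$. So $\|\hat\theta_t\|\le\varepsilon$. The bonus of $z$ is at least $c/\sqrt h$. With $\varepsilon=c'/\sqrt h$ and $c'$ small, the algorithm always plays $z$. Hence
$$\mathfrak R_{\mathcal U}(H)\ge cT/\sqrt h.\tag{17}$$
This proves the claim if $h\le C\kappa^2\log T$. Assume the opposite, with $C$ large.

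**Tracking.** Let $X$ be the matrix whose rows are the basis $u_1,\dots,u_d$. Its smallest singular value $\varsigma$ lies in $[1/\kappa,\sqrt d/\kappa]$. Choose a unit vector $v$ with $\|Xv\|=\varsigma$, and $z\in\mathcal U$ with $\langle z,v\rangle\ge r$. Put $\theta^\circ=-(rS/4)z$. A *cycle* consists of $d+1$ blocks of $h$ rounds.

- In block $j\le d$, the only arm is $u_j$, and $\theta_\star^t=\theta^\circ+(S/2)(v-\langle u_j,v\rangle u_j)$.
- In the last block, the arms are $\{0,z\}$, and $\theta_\star^t=\theta^\circ+(S/2)v$.

A cycle has variation at most $S\sum_j|\langle u_j,v\rangle|\le dS/\kappa$. Run
$$n=\min\big\{\lfloor T/((d+1)h)\rfloor,\ \lfloor\kappa B_T/(dS)\rfloor\big\}\ge1$$
cycles, and then freeze the parameter. Let the law of each reward depend only on its mean.

Until $z$ is played in a last block, the observations have the same law as under the constant parameter $\theta^\circ$. Consider that stationary environment, in which $D_t=0$. In a last block,
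$$V_t\succeq\gamma^{(d+1)h}hX^\top X\succeq ch\kappa^{-2}I .$$
By Lemma 1, on $\mathcal G$ the index of $z$ is at most
$$\mu(0)-c_\mu rS/4+2b_t\kappa/\sqrt{ch}<\mu(0).$$
So, in both environments, the algorithm plays $0$ in all last blocks with probability at least $1-1/T$.

In the drifting environment, $\langle z,\theta_\star^t\rangle\ge rS/4$ in these blocks. Hence $\mathfrak R_{\mathcal U}(H)\ge cnh\ge c\min\{T,\kappa B_Th\}$. Combining this with (17) and
$$\max\{T/\sqrt h,\ \kappa B_Th\}\ge(\kappa B_T)^{1/3}T^{2/3}$$
completes the proof. ∎
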